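\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Nonlinear correctors for IID biased bits\\
meet the Hamming bound to within eight bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A corrector maps $n$ IID bits of unknown bias $\eps/2$ to $k$ bits. It has order $d$ if its output is within $O(|\eps|^d)$ of uniform. For linear correctors, maximizing $k$ is the open problem of finding the best binary linear codes. We solve the problem for general correctors up to an additive constant: for all $1\le d\le n$, the largest $k$ is at most the value given by the Hamming bound, and a polynomial-time corrector comes within eight bits of that value. At every fixed rate in $(0,1)$ the optimal order is thus asymptotically twice the Gilbert--Varshamov distance, and exceeds what any linear corrector can achieve. At such rates our correctors also have exponentially small total variation distance for every fixed bias whose Shannon entropy exceeds the rate. For Markov sources of fixed memory over a fixed field $\F_{2^a}$, we show that order $2t+1$ costs $t\log_2(n/t)+O(t+\log n)$ bits.
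\end{abstract}

\section{Introduction}

The raw bits of a physical random number generator are usually biased, by an amount that the designer does not know exactly. If they are independent and identically distributed (IID), the procedures of von Neumann, Elias and Peres \cite{vN,Elias,Peres} turn them into perfectly fair bits; see \cite{Garivier} for recent developments. The number of bits obtained in this way is random. A function with fixed input and output lengths cannot remove an unknown bias entirely, and Dichtl \cite{Dichtl} asked how many powers of the bias it can remove.

\begin{defn}\label{def:order}
Let $X=(X_1,\dots,X_n)$ be IID bits with $P(X_i=0)=(1+\eps)/2$. A \emph{corrector} is a function $f:\F_2^n\to\F_2^k$, and its output is $Y=f(X)$. We say that $f$ has \emph{order} $d$ if, for every $y$, the polynomial $P(Y=y)-2^{-k}$ is divisible by $\eps^d$. We write $\kappa(n,d)$ for the largest $k\ge0$ for which such an $f$ exists.
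\end{defn}

The best understood correctors are linear. Lacharme \cite{Lac08} showed that a generator matrix of an $[n,k,d]$ code gives order $d$. Meneghetti, Sala and Tomasi \cite{MST} bounded the total variation distance of its output through the weight distribution of the code, and Gruji\'c and Verbauwhede \cite{GV} obtained a tight min-entropy bound from the same data. These results reduce the choice of a linear corrector to the choice of a code. They therefore inherit the gap, linear in $n$, between the Gilbert--Varshamov bound and the known upper bounds for codes.

Nonlinear functions can do better. Dichtl found a corrector of order $6$ from $16$ bits to $8$, where linear maps reach only $5$, by prescribing how many words of each weight go to each output. Suzuki and Iwata \cite{SI} gave general bounds on the optimal order and determined it for many pairs $k\le n\le16$. Other nonlinear correctors come from resilient functions \cite{SM} and from related Boolean constructions \cite{Lac09,Zhang}. To our knowledge, the optimal order was not known asymptotically at any rate strictly between $0$ and $1$, and no family was known to exceed the asymptotic Gilbert--Varshamov bound.

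Our main result is Theorem~\ref{thm:main}, which determines $\kappa(n,d)$ to within eight bits for all $1\le d\le n$. The answer is the Hamming bound, so correctors behave as though nearly perfect binary codes existed for all parameters. Theorem~\ref{thm:tvd} gives the consequences for the total variation distance at a fixed rate. Both theorems assume IID bits. Theorem~\ref{thm:markov} treats Markov sources of fixed memory, with a larger error term.

The upper bound on $\kappa$ is Rao's argument for orthogonal arrays \cite{Rao}; our contribution is the matching construction. The closest analytic work is that of Peled, Yadin and Yehudayoff \cite{PYY}. They construct a single real distribution with binomial moments and a large atom at an endpoint, losing a factor that grows with the number of moments. A corrector requires $2^k$ distributions with \emph{integer} entries that add up exactly to the binomial coefficients. To obtain them we use a monotone energy in the manner of Sonin \cite[\S7.31]{Szego}, successive rounding in the spirit of Babai \cite{Babai}, and the ranking of words of equal weight, as in \cite{Elias}.

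\section{A bound on the output length}

We write $\log$ for the logarithm to base $2$, $h$ for the binary entropy function and $W(x)$ for the Hamming weight. We put
\[
b_w=2^{-n}\binom nw,\qquad V(n,t)=\sum_{j=0}^t\binom nj .
\]
The Krawtchouk polynomials of length $n$ are defined by
\begin{equation}\label{eq:kraw}
(1-\eps)^w(1+\eps)^{n-w}=\sum_{j=0}^nK_j(w)\,\eps^j .
\end{equation}
We use the following standard facts \cite[Ch.~5]{MS}. The degree of $K_j$ is $j$. The $K_j$ are orthogonal with respect to $b$, and $\sum_wb_wK_j(w)^2=K_j(0)=\binom nj$. They satisfy the reciprocity law $\binom nwK_j(w)=\binom njK_w(j)$. Finally, $K_j(W(x))=\sum_{W(u)=j}(-1)^{u\cdot x}$.

We first recall the linear case \cite{Lac08}.

\begin{thm}[Lacharme]\label{thm:linear}
If $G$ generates a binary linear code of minimum distance at least $d$, then $x\mapsto Gx$ has order $d$.
\end{thm}

\begin{proof}
The expectation of $(-1)^{u\cdot Y}$ is $\eps^{W(u^TG)}$. Apply Fourier inversion.
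\end{proof}

For a general corrector, the role of the weight distribution is played by the numbers
\[
A_{y,w}=\#\{x: f(x)=y,\ W(x)=w\}.
\]

\begin{defn}
Given $d$, a finitely supported vector $(\nu_w)_{w\in\mathbb Z}$ is \emph{null} if $\sum_w\nu_wQ(w)=0$ for every polynomial $Q$ of degree less than $d$.
\end{defn}

Equivalently, $\sum_w\nu_wz^w$ vanishes to order at least $d$ at $z=1$. Translates and reflections of null vectors are null.

\begin{lem}\label{lem:moments}
Let $1\le d\le n$ and $N=2^{n-k}$. A corrector has order $d$ if and only if the vector $(A_{y,w}-Nb_w)_w$ is null for every $y$.
\end{lem}

\begin{proof}
By \eqref{eq:kraw},
\begin{equation}\label{eq:expansion}
P(Y=y)-2^{-k}=2^{-n}\sum_{j=0}^n\eps^j\sum_w(A_{y,w}-Nb_w)K_j(w),
\end{equation}
and $K_0,\dots,K_{d-1}$ span the polynomials of degree less than $d$.
\end{proof}

The largest dimension that the Hamming bound allows for a code of length $n$ and distance $d$ is
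\[
k_H(n,d)=
\begin{cases}
n-\lceil\log V(n,t)\rceil&\text{if }d=2t+1,\\
n-1-\lceil\log V(n-1,t)\rceil&\text{if }d=2t+2 .
\end{cases}
\]

\begin{thm}\label{thm:main}
For all $1\le d\le n$,
\[
k_H(n,d)-8\ \le\ \kappa(n,d)\ \le\ k_H(n,d).
\]
Moreover, given $n$ and $d$, a corrector of order $d$ with at least $k_H(n,d)-8$ output bits can be evaluated deterministically in time polynomial in $n$.
\end{thm}

Over the reals, $A_{y,w}=Nb_w$ would satisfy Lemma~\ref{lem:moments}. The difficulty is that $Nb_w$ can be far below $1$ at extreme weights, while each word has to be assigned to a single output. The next lemma shows how to compensate for one such word by a small relative change at all other weights.

\begin{lem}\label{lem:null}
Let $t\ge5$ and $n\ge d=2t+1$. There is a rational null vector $(\nu_0,\dots,\nu_n)$, computable in time polynomial in $n$, such that
\[
\nu_0=1,\qquad |\nu_w|\le 8\,V(n,t)\,b_w\quad(1\le w\le n).
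\]
\end{lem}

\begin{proof}
Put $D=n-d$ and
\[
F(s)=(1-s)^d(1+s)^{2n-d}=\sum_{j=0}^{2n}F_js^j .
\]
Define $e_0,\dots,e_n$, and $o_w,r_w$ for $0\le w<n$, by
\[
F_{2w}=\binom nw e_w,\qquad F_{2w+1}=n\binom{n-1}{w}o_w,\qquad r_w=e_{w+1}-e_w .
\]
Let $\mu_w=\binom nw r_{w-1}$ for $1\le w\le n$, and $\mu_0=-\sum_{w\ge1}\mu_w$. We shall take $\nu=\mu/\mu_0$, which is clearly computable in polynomial time.

\step{Step 1: $\mu$ is null and $\mu_0$ is large.}
Let $\tilde F(s)=(F(s)+F(-s))/2$ and $\mu(z)=\sum_w\mu_wz^w$. Comparing the coefficients of $s^{2w-1}$ gives
\begin{equation}\label{eq:mu}
\frac{\mathrm d}{\mathrm ds}\,\mu(s^2)=(1+s^2)\tilde F'(s)-2ns\tilde F(s).
\end{equation}
Since $\tilde F$ vanishes to order at least $d$ at $1$, and $\mu(1)=0$, the vector $\mu$ is null. Integrating \eqref{eq:mu} by parts over $[0,1]$ gives
\[
\mu_0=1+(n+1)\int_{-1}^1|s|F(s)\,\mathrm ds=1+Z\Lambda,
\qquad
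Z=\int_{-1}^1F(s)\,\mathrm ds=\frac{2^{2n+1}}{(2n+1)\binom{2n}d},
\]
where $\Lambda$ is defined by this equation. We claim that
\begin{equation}\label{eq:Lambda}
\Lambda\ge D,\qquad \Lambda\ge\sqrt{n/\pi}.
\end{equation}
Indeed, $F$ satisfies
\begin{equation}\label{eq:ode}
(1-s^2)F'=(2D-2ns)F .
\end{equation}
Integration over $[-1,1]$ gives $(n+1)\int sF=DZ$, and hence the first inequality. Next, the ratio $\tilde F(s)/(1-s^2)^n=\cosh(2D\operatorname{artanh}s)$ is nondecreasing on $[0,1)$. Chebyshev's integral inequality therefore gives
\[
\Lambda=(n+1)\frac{\int_0^1s\tilde F}{\int_0^1\tilde F}
\ge(n+1)\frac{\int_0^1s(1-s^2)^n}{\int_0^1(1-s^2)^n}
\ge\frac{1/2}{\int_0^\infty \exp(-ns^2)}=\sqrt{n/\pi}.
\]

\step{Step 2: a monotone energy.}
By \eqref{eq:ode}, $(j+1)F_{j+1}+(2n-j+1)F_{j-1}=2DF_j$. For odd and even $j$ this reads
\begin{equation}\label{eq:system}
e_{w+1}+e_w=Do_w,\qquad \alpha_wo_w+\beta_wo_{w-1}=De_w,
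\end{equation}
where $\alpha_w=(w+\frac12)(n-w)$ and $\beta_w=w(n-w+\frac12)$. Put
\[
m_w=n-2w,\qquad H_w=4w(n-1-w)+3n .
\]
Then
\[
\alpha_w-\beta_w=\tfrac12m_w,\qquad H_w=4\alpha_w+m_w,\qquad H_{w-1}=4\beta_w-m_w=4\alpha_w-3m_w .
\]
For $0\le w<n$ define
\[
E_w=H_wo_w^2-4e_we_{w+1}=r_w^2+(H_w-D^2)o_w^2 .
\]
By \eqref{eq:system} we have $e_w(e_{w+1}-e_{w-1})=(\alpha_wo_w+\beta_wo_{w-1})(o_w-o_{w-1})$. Substituting this, we obtain
\begin{equation}\label{eq:energy}
E_w-E_{w-1}=m_w\,(o_w+o_{w-1})^2 .
\end{equation}
Thus $E_0\le E_1\le\dots\le E_c$, where $c=\lfloor(n-1)/2\rfloor$.

\step{Step 3: $r_w^2\le E_c$ for all $w$.}
As $d$ is odd, $F_{2n-j}=-F_j$, and so $r_{n-1-w}=r_w$. We may therefore assume $w\le c$. On this range $H_w$ increases, and $H_c\ge n^2+n>D^2$. Let $u$ be the least index with $H_u\ge D^2$. For $u\le w\le c$ we have $r_w^2\le E_w\le E_c$, which settles the case $u=0$.

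Suppose $u\ge1$, so that $D^2>3n$. Then $e_0=1$ and $e_1=2D^2/n-1>1$. Eliminating $o$ from \eqref{eq:system} gives
\[
\alpha_wr_w=\beta_wr_{w-1}+(D^2-H_w+2m_w)e_w .
\]
For $1\le w<u$ the last coefficient is at least $2m_w\ge\alpha_w-\beta_w$. Also $e_w\ge r_{w-1}$ whenever $e_{w-1}\ge0$. By induction,
\[
0<r_0\le\dots\le r_{u-1},\qquad 0<e_0<\dots<e_u .
\]
It remains to bound $r_{u-1}$. Write $\alpha=\alpha_u$, $m=m_u$ and $\eta=D^2-H_{u-1}$. Then $0<\eta\le4m$ and $\alpha\ge m$. Since $2e_u\ge Do_{u-1}>0$, we get from \eqref{eq:system}
\[
o_u+o_{u-1}=\frac{De_u+\frac m2o_{u-1}}{\alpha}\ge\frac{D^2+m}{2\alpha}\,o_{u-1}
=\Big(2+\frac{\eta-2m}{2\alpha}\Big)o_{u-1}>0 .
\]
Hence, by \eqref{eq:energy},
\[
E_u-E_{u-1}\ge\Big(4m+\frac{2m}{\alpha}(\eta-2m)\Big)o_{u-1}^2\ge\eta\,o_{u-1}^2,
\]
because the bracket is at least $4m$ if $\eta\ge2m$, and at least $2\eta$ otherwise. It follows that $r_{u-1}^2=E_{u-1}+\eta\,o_{u-1}^2\le E_u\le E_c$.

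\step{Step 4: the central value.}
We have $F_n=0$. For odd $n$ this means $o_c=0$, so $E_c=4e_c^2$. For even $n$ it means $e_{c+1}=0$, so $E_c=(n^2+n)o_c^2$. In both cases
\[
\sqrt{E_c}\le2\sqrt{1+1/n}\;|F_{n-1}|\Big/\binom n{\lfloor n/2\rfloor}.
\]
The coefficient of $s^d$ in $(1-s)^{n-1}(1+s)^{n+1}=(1-s^2)^{n-1}(1+s)^2$ is $2(-1)^t\binom{n-1}t$. Reciprocity for length $2n$ therefore gives
\[
\binom{2n}d|F_{n-1}|=2\binom{2n}{n-1}\binom{n-1}t .
\]
Wallis' inequalities give
\[
(2n+1)\binom{2n}{n-1}\le\frac{2n\,4^n}{\sqrt{\pi n}},\qquad
\binom n{\lfloor n/2\rfloor}\ge\frac{2^n}{\sqrt{\pi(n+2)/2}} .
\]
Put $V=V(n,t)$ and $\lambda=n\binom{n-1}t/V$. Since $n\ge11$, these estimates combine to
\begin{equation}\label{eq:ratio}
\frac{|r_w|}{\mu_0}\le\frac{\sqrt{E_c}}{Z\Lambda}
\le4\sqrt{\frac{(n+1)(n+2)}{2n^2}}\;\frac\lambda\Lambda\,\frac V{2^n}
\le3.3\,\frac\lambda\Lambda\,\frac V{2^n}.
\end{equation}
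Finally, induction on $t$ gives
\[
\sum_{j\le t}(n-2j)\binom nj=n\binom{n-1}t,\qquad
\sum_{j\le t}(n-2j)^2\binom nj=nV+Dn\binom{n-1}t .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Lambda}, $\lambda^2\le n+D\lambda\le\pi\Lambda^2+\Lambda\lambda$. So $\lambda\le2.4\Lambda$, and \eqref{eq:ratio} yields $|\nu_w|\le8Vb_w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{Step 1: the upper bound.}
Let $f$ have order $d$, and let $y=f(0)$, so that $A_{y,0}=1$. If $d=2t+1$, apply Lemma~\ref{lem:moments} with the nonnegative polynomial $Q=\Phi^2$, where $\Phi=K_0+\dots+K_t$. This gives
\[
V(n,t)^2=Q(0)\le\sum_wA_{y,w}Q(w)=2^{n-k}\,V(n,t).
\]
If $d=2t+2$, use $Q(w)=(n-w)\Phi(w)^2$, with $\Phi$ formed for length $n-1$. This gives $nV(n-1,t)^2\le2^{n-k}\frac n2V(n-1,t)$. In both cases $k\le k_H(n,d)$.

\step{Step 2: reductions.}
Let $f$ have order $2t+1$ on $n-1$ bits, with output probabilities $P_y(\eps)$. The corrector $f(x_1+x_n,\dots,x_{n-1}+x_n)$ has output probabilities
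\[
\tfrac{1+\eps}2P_y(\eps)+\tfrac{1-\eps}2P_y(-\eps).
\]
These are even in $\eps$, so it has order $2t+2$. It thus suffices to treat $d=2t+1$. Put $V=V(n,t)$.

If $t\le4$, apply Theorem~\ref{thm:linear} to a shortened BCH code of distance at least $d$. Its redundancy is at most $t\lceil\log(n+1)\rceil\le t\log(2n)$ \cite[Ch.~9]{MS}. This is less than $9+\log V$, since $V\ge n^t/t!$ for $t\le3$ and
\[
V(n,4)=\frac{n^4-2n^3+11n^2+14n+24}{24}>\frac{n^4}{32}.
\]
So the dimension is at least $k_H(n,d)-8$.

From now on $t\ge5$ and $k=k_H(n,d)-8$. We may assume $k\ge1$. With $N=2^{n-k}$ we have $2^8V\le N<2^9V$.

\step{Step 3: nested null vectors.}
For $d-1\le\ell\le n$ let
\[
I_\ell=\{m,m+1,\dots,m+\ell\},\qquad m=\lceil(n-\ell)/2\rceil .
\]
For $d\le\ell\le n$ let $w_\ell$ be the point of $I_\ell\setminus I_{\ell-1}$. The sequence $w_n,w_{n-1},\dots$ is $0,n,1,n-1,\dots$, and $|n-2w_\ell|\ge\ell$. Take the vector of Lemma~\ref{lem:null} for length $\ell$, translate it to $I_\ell$, and reflect it if $w_\ell$ is the right endpoint. We obtain a null vector $\nu^\ell$, supported on $I_\ell$ and equal to $1$ at $w_\ell$. We claim that
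\begin{equation}\label{eq:theta}
|\nu^\ell_w|\le\frac{\theta_\ell}{32}\,Nb_w\quad(w\in I_{\ell-1}),\qquad
\theta_\ell=\rho_\ell\Big(\frac\ell n\Big)^{(t-1)/2},
\end{equation}
where $\rho_\ell=1$ if $n-\ell$ is even and $\rho_\ell=2$ otherwise.

If $n-\ell=2m$, then
\[
\frac{2^{-\ell}\binom\ell{w-m}}{b_w}
=\prod_{i=0}^{m-1}\frac{4(w-i)(n-w-i)}{(n-2i)(n-2i-1)}
\le\prod_{i=0}^{m-1}\frac{n-2i}{n-2i-1}\le\sqrt{\frac n\ell}.
\]
If $n-\ell$ is odd, the inequality $\binom\ell{w-m}\le\binom{\ell+1}{w-m+1}$ gives the same bound with an extra factor $2$. Next, for $i>d$ the numbers $\binom ij$ increase with $j\le t$, so
\[
V(i,t)-V(i-1,t)=\frac1i\sum_{j\le t}j\binom ij\ge\frac t{2i}V(i,t).
\]
As $1-\frac t{2i}\le(1-\frac1i)^{t/2}$, we get $V(\ell,t)\le(\ell/n)^{t/2}V$. Together with Lemma~\ref{lem:null} and $8V\le N/32$, this proves \eqref{eq:theta}.

\step{Step 4: rare weights.}
Let $\ell_0\ge d-1$ be least such that $\sum_{\ell>\ell_0}\binom n{w_\ell}\le2^k$. Call the weights $w_\ell$ with $\ell>\ell_0$ \emph{rare}. We claim that
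\begin{equation}\label{eq:26}
\sum_{\ell=d}^{\ell_0}\theta_\ell\le26 .
\end{equation}
Assume that the sum is not empty, and put $\xi=\ell_0/n\le1$ and $u=n/(t+1)$. The function $\phi(\ell)=(\ell/n)^{(t-1)/2}$ is increasing and at most $1$ on $[0,n]$, and
\[
J=\int_0^{\ell_0}\phi=2u\,\xi^{(t+1)/2}\le2u\xi^3 .
\]
The sum of $\phi(\ell)$ over $\ell\le\ell_0$ is at most $1+J$, and over one parity class it is at most $1+J/2$. So the left side of \eqref{eq:26} is at most $2+3u\xi^3$, and it suffices to show that $u\xi^3\le8$. This is clear if $u\le8$.

If $u>8$, then $V\le u^t(1+1/u)^n\le(\mathrm eu)^{t+1}/8$, so $2N\le2^7(\mathrm eu)^{t+1}$. The minimality of $\ell_0$ and Hoeffding's inequality give
\[
\frac1N<\sum_{\ell\ge\ell_0}b_{w_\ell}\le2\exp\Big(-\frac{\ell_0^2}{2n}\Big).
\]
Since $t+1\ge6$, it follows that $\xi^2\le\frac2n\ln(2N)\le(2\ln u+3.7)/u$. Hence $u\xi^3\le(2\ln u+3.7)^{3/2}u^{-1/2}$. The last function decreases for $u\ge8$ and is less than $8$ at $u=8$. This proves \eqref{eq:26}.

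\step{Step 5: rounding.}
List all the words of rare weight, in order of increasing weight. The list has at most $2^k$ entries. For each $y\in\{0,\dots,2^k\}$ define a vector $S_y$ as follows. Start from $(yNb_w)_w$. For $\ell=n,n-1,\dots,d$ in turn, add the multiple $c_{y,\ell}\,\nu^\ell$ that makes coordinate $w_\ell$ equal to
\begin{itemize}
\item the number of words of weight $w_\ell$ in positions at most $y$ of the list, if $w_\ell$ is rare;
\item the integer part of its current value, otherwise.
\end{itemize}
Later steps do not change coordinate $w_\ell$. For $y=0$ and $y=2^k$ nothing is ever added, so $S_0(w)=0$ and $S_{2^k}(w)=\binom nw$.

The coordinates of $S_y$ outside $I_{d-1}$ are integers by construction. We show that the remaining $d$ coordinates are integers too. Only null vectors were added, so for $j<d$
\[
\sum_wS_y(w)\binom wj=y\,N\,2^{-j}\binom nj .
\]
This is an integer, because $N$ is a power of $2$ and $N\ge V(d,t)=2^{d-1}$. Hence $\sum_wS_y(w)Q(w)$ is an integer for every integer-valued polynomial $Q$ of degree less than $d$. The Lagrange polynomials of the $d$ consecutive integers in $I_{d-1}$ are integer-valued, since up to sign each is a product of two binomial coefficients. Taking them as $Q$ shows that $S_y$ is integral.

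\step{Step 6: monotonicity.}
Fix $1\le y\le2^k$, and put
\[
A_{y,w}=S_y(w)-S_{y-1}(w),\qquad g_{y,\ell}=c_{y,\ell}-c_{y-1,\ell}.
\]
Run the procedures for $y$ and $y-1$ side by side. Just before coordinate $w$ is rounded, or at the end if $w\in I_{d-1}$, its two values differ by
\begin{equation}\label{eq:astar}
a_{y,w}=Nb_w+\sum_{\ell:\,w\in I_{\ell-1}}g_{y,\ell}\,\nu^\ell_w .
\end{equation}
Thus $g_{y,\ell}=A_{y,w_\ell}-a_{y,w_\ell}$, and $A_{y,w}=a_{y,w}$ on $I_{d-1}$. We prove that
\begin{equation}\label{eq:between}
0\le a_{y,w}\le2Nb_w
\end{equation}
by induction along $w_n,\dots,w_d$, followed by the points of $I_{d-1}$.

Consider the indices $\ell$ in \eqref{eq:astar}. If $w_\ell$ is not rare, then $c_{y,\ell}$ and $c_{y-1,\ell}$ lie in $(-1,0]$, so $|g_{y,\ell}|\le1$. If $w_\ell$ is rare, the induction hypothesis gives $|g_{y,\ell}|\le A_{y,w_\ell}+2Nb_{w_\ell}$. Over all rare weights, the numbers $A_{y,w_\ell}$ add up to at most $1$, since they count the $y$th word of the list. The numbers $Nb_{w_\ell}$ also add up to at most $1$, by the choice of $\ell_0$. With $\theta_\ell\le2$ and \eqref{eq:26}, we obtain
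\[
\sum_{\ell:\,w\in I_{\ell-1}}|g_{y,\ell}|\,\theta_\ell\le2(1+2)+26=32 .
\]
By \eqref{eq:theta}, $|a_{y,w}-Nb_w|\le Nb_w$, which is \eqref{eq:between}.

It follows that $A_{y,w}\ge0$ for every $w$. For rare $w$ this holds by construction, and for $w\in I_{d-1}$ it is \eqref{eq:between}. For the other weights it follows from \eqref{eq:between}, because taking integer parts preserves order.

\step{Step 7: the corrector.}
Identify $\F_2^k$ with $\{1,\dots,2^k\}$. Given $x$ of weight $w$, let $i\in\{1,\dots,\binom nw\}$ be its lexicographic rank among the words of that weight. Define $f(x)$ to be the unique $y$ with
\[
S_{y-1}(w)<i\le S_y(w).
\]
Exactly $A_{y,w}$ words of weight $w$ are sent to $y$, and $(A_{y,w}-Nb_w)_w=\sum_\ell g_{y,\ell}\nu^\ell$ is null. By Lemma~\ref{lem:moments}, $f$ has order $d$.

The rank is computed from at most $n$ binomial coefficients, and $y$ is found by binary search. The counts in the list are computed from its block lengths $\binom nw$. Each $S_y$ needs at most $n$ updates by the rational vectors $\nu^\ell$, and each update adds only polynomially many bits to the numerators and to a common denominator. So $f$ is evaluated in polynomial time.
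\end{proof}

As an example, the Reed--Muller $[256,163]$ code considered in \cite{MST} gives order $16$. Since $V(255,16)<2^{84}$, Theorem~\ref{thm:main} gives order $34$ with the same input and output lengths. Since $V(256,19)>2^{94}$, order $39$ is impossible.

\begin{cor}\label{cor:rate}
Fix $0<R<1$, and define $\tau\in(0,\frac12)$ by $h(\tau)=1-R$. The largest order of a corrector from $n$ bits to $\lfloor Rn\rfloor$ bits is $(2\tau+o(1))n$. The order of a linear corrector with these lengths is at most $(2\tau(1-\tau)+o(1))n$.
\end{cor}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main} and the estimate $\log V(n,t)=nh(t/n)+O(\log n)$ for $t\le n/2$. By the proof of Theorem~\ref{thm:linear}, a linear corrector of order $d\ge1$ has full rank and generates a code of distance at least $d$. The second statement is then the Elias--Bassalygo bound \cite[Ch.~17]{MS}: binary codes of rate $1-h(\tau)$ have relative distance at most $2\tau(1-\tau)+o(1)$.
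\end{proof}

For comparison, codes on the Gilbert--Varshamov bound give order $(\tau+o(1))n$.

\section{A bound on the total variation distance}

The order describes the output as the bias tends to zero. We now give bounds that hold at each value of the bias. As in \cite{MST}, we write
\[
\delta_Y=\delta_Y(\eps)=\sum_y\big|P(Y=y)-2^{-k}\big|
\]
for twice the total variation distance of $Y$ from uniform. The linear case is covered by the following result of that paper.

\begin{thm}[Meneghetti, Sala, Tomasi]
If $Y=GX$, and $G$ generates an $[n,k,d]$ code with $A_l$ words of weight $l$, then $\delta_Y\le\sum_{l=d}^nA_l|\eps|^l$.
\end{thm}

Without linearity we have the following substitute.

\begin{lem}\label{lem:l2}
Every corrector of order $d\ge1$ satisfies $\delta_Y^2\le\sum_{l=d}^n\binom nl\eps^{2l}$.
\end{lem}

\begin{proof}
By \eqref{eq:kraw} and the definition of order,
\[
P(Y=y)-2^{-k}=2^{-n}\sum_wA_{y,w}\sum_{l\ge d}K_l(w)\eps^l .
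\]
Summing over $y$ gives $\delta_Y\le\sum_wb_w\big|\sum_{l\ge d}K_l(w)\eps^l\big|$. Now apply the Cauchy--Schwarz inequality and orthogonality.
\end{proof}

Fix $R$ and $\tau$ as in Corollary~\ref{cor:rate}. For large $n$, take the largest odd $d\le n$ with $k_H(n,d)-8\ge\lfloor Rn\rfloor$. Let $f_n$ consist of the first $\lfloor Rn\rfloor$ output bits of the corrector of order $d$ constructed above. Discarding output bits preserves the order and does not increase $\delta_Y$. The function $f_n$ does not depend on $\eps$.

\begin{thm}\label{thm:tvd}
Fix $0<R<1$, and consider correctors from $n$ IID bits to $\lfloor Rn\rfloor$ bits, with $n$ large. The following statements hold, with $o(1)$ terms that depend only on $n$ and $R$.
\begin{enumerate}
\item The corrector $f_n$ satisfies $\delta_Y\le2^{n/2}|\eps|^{(2\tau-o(1))n}$ for all $\eps$.
\item Every corrector satisfies $\max_{|\eps|\le\eps_0}\delta_Y(\eps)\ge5^{-n}\eps_0^{(2\tau+o(1))n}$ for all $0<\eps_0\le1$.
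\item Every linear corrector satisfies $\delta_Y\ge|\eps|^{(2\tau(1-\tau)+o(1))n}$ for all $\eps$.
\item For each fixed $\eps$ with $h(\frac{1-\eps}2)>R$, the distance $\delta_Y$ of $f_n$ is exponentially small in $n$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement 1 follows from Lemma~\ref{lem:l2}, since $d=(2\tau+o(1))n$. Statement 3 follows from Corollary~\ref{cor:rate}, since $\delta_Y\ge|\eps|^{W(u^TG)}$ for every $u\ne0$.

For statement 2, put $k=\lfloor Rn\rfloor$ and $N=2^{n-k}$. Let $s$ be least such that $V=V(n,s)\ge2N$; then $s=(\tau+o(1))n$. Write
\[
Q=(K_0+\dots+K_s)^2=\sum_{j\le2s}q_jK_j .
\]
The description of $K_j$ as a sum of characters shows that $q_j\ge0$, and so $\sum_jq_j\le Q(0)=V^2$. For $y=f(0)$ write $P(Y=y)-2^{-k}=\sum_jp_j\eps^j$. By \eqref{eq:expansion},
\[
\sum_{j\le2s}q_jp_j=2^{-n}\sum_w(A_{y,w}-Nb_w)Q(w)\ge2^{-n}(V^2-NV)\ge2^{-n-1}V^2 .
\]
Hence $p_j\ge2^{-n-1}$ for some $j\le2s$. By Bernstein's inequality for ellipses, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the unit disc. Cauchy's estimate now gives
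\[
2^{-n-1}\eps_0^{2s}\le p_j\eps_0^j\le(1+\sqrt2)^n\max_{|\eps|\le\eps_0}\big|P(Y=y)-2^{-k}\big| .
\]
Since $\delta_Y\ge2|P(Y=y)-2^{-k}|$ and $2+2\sqrt2<5$, the statement follows.

For statement 4 we consider the corrector before any bits are discarded, with the notation of the proof of Theorem~\ref{thm:main}. Here $t/n\to\tau$ and $k/n\to R$. Step 6 gives $|g_{y,\ell}|\le3$ and $|g_{y,\ell}|\le A_{y,w_\ell}+2Nb_{w_\ell}$ for all $\ell$. Hence
\[
\sum_y|g_{y,\ell}|\le3\min\Big\{2^k,\binom n{w_\ell}\Big\}.
\]
Conditioning on the weight of $X$, and using \eqref{eq:astar} and \eqref{eq:theta}, we find
\begin{align*}
\delta_Y&\le\sum_w\frac{P(W(X)=w)}{\binom nw}\sum_y|A_{y,w}-Nb_w|\\
&\le3\,\mathbb E\min\Big\{1,\,2^k\Big/\binom n{W(X)}\Big\}
+\sum_{\ell=d}^n\theta_\ell\min\Big\{1,\,2^{-k}\binom n{w_\ell}\Big\}.
\end{align*}
The first term is exponentially small by Hoeffding's inequality and the hypothesis on $\eps$. For the second, fix $0<\eta<\frac12$ with $h(\eta)<R$. If $\ell\le(1-\eta)n$, then $\theta_\ell\le2(1-\eta)^{(t-1)/2}$. Otherwise $w_\ell$ is within $\eta n$ of $0$ or $n$, so $2^{-k}\binom n{w_\ell}\le2^{nh(\eta)-k}$. Both bounds are exponentially small.
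\end{proof}

By statements 1 and 3, for every fixed bias with $0<|\eps|<2^{-1/(4\tau^2)}$, the distance of $f_n$ is exponentially smaller than that of every linear corrector with the same lengths. The threshold in statement 4 is the best possible. If $h(\frac{1-\eps}2)<R$, the typical inputs reach a vanishing fraction of the outputs, so $\delta_Y\to2$ for every sequence of correctors.

\section{A bound for sources with memory}

A cruder form of the rounding applies to dependent symbols and to larger alphabets.

\begin{defn}
Fix $q=2^a$ with $a\ge1$, and a memory $M\ge0$. A \emph{Markov source} emits $X\in\F_q^n$ as follows. The first $M$ symbols form an arbitrary initial state. Afterwards, if the last $M$ symbols are $s$, the next symbol is $c$ with probability $(1+\eps_{s,c})/q$, where $\sum_c\eps_{s,c}=0$. A function $f:\F_q^n\to\F_2^k$ has \emph{order} $d$ if
\[
P(f(X)=y)=2^{-k}+O(\|\eps\|^d)\qquad(\eps\to0)
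\]
for every $y$ and every initial state. Let $\kappa_{q,M}(n,d)$ be the largest $k\ge0$ for which such an $f$ exists.
\end{defn}

\begin{thm}\label{thm:markov}
For fixed $q=2^a$ and $M$ there is a constant $C_0$ such that, whenever $t\ge1$ and $d=2t+1\le n$,
\[
t\log\frac nt\ \le\ an-\kappa_{q,M}(n,d)\ \le\ t\log\frac nt+C_0(t+\log n).
\]
A function attaining the second inequality can be evaluated in time polynomial in $n$.
\end{thm}

\begin{proof}
For the first inequality, identify $\F_q$ with $\F_2^a$. Take all $an$ bits independent, with bias $\eps/2$ in the first bit of each symbol and the other bits fair. This is a mixture of Markov sources over the initial state. Apply Step 1 of the proof of Theorem~\ref{thm:main}, with $w$ the weight of the $n$ biased bits. It gives $2^{an-k}\ge V(n,t)\ge(n/t)^t$.

For the second inequality, $C$ denotes constants that depend only on $q$ and $M$. We may assume that $n$ is large and that $t/n$ is below a small constant, since otherwise $k=0$ suffices when $C_0$ is large.

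A word is a walk in the de Bruijn graph with vertex set $\F_q^M$ and edges $(s,c)$. Its \emph{type} is the vector $(n_{s,c})$ of its edge counts. Fix the first and last vertices, and let $\mathcal X$ be the set of words with these ends. Types of words in $\mathcal X$ differ by integer circulations with total sum zero. Fix a basis of the lattice of these circulations, and let $r$ be its rank. Choose a base word in $\mathcal X$ whose edge counts are all $n/q^{M+1}+O(1)$, by repeating an Euler circuit and then appending a walk of bounded length. Each type now has coordinates $v\in\mathbb Z^r$ relative to the base type, with $\|v\|_\infty\le Cn$. Let $T(v)$ be the number of words of $\mathcal X$ with coordinates $v$.

Given the initial state, a word has probability $q^{M-n}\prod(1+\eps_{s,c})^{n_{s,c}}$. The terms of degree $j$ in $\eps$ are polynomials of degree at most $j$ in $v$. So it suffices, for each $\mathcal X$, to write $T$ as a sum of $2^k$ nonnegative integer vectors, each having the same moments as $2^{-k}T$. Here and below, moments are those of total degree less than $d$.

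Put $g=\lceil\sqrt{n/d}\,\rceil$ and $\mathcal B=\{0,\dots,gd\}^r$. For a multi-index $\alpha$ write $|\alpha|=\sum_i\alpha_i$ and $\binom v\alpha=\prod_i\binom{v_i}{\alpha_i}$. We need three facts.

\step{(a) For $|\alpha|<d$, the sum $\sum_vT(v)\binom v\alpha$ is divisible by $q^{n-(M+1)(d+1)}$.}
Our lattice consists of all integer points of a subspace, so each $v_i$ is an affine function of the edge counts with integer coefficients. Hence $\binom v\alpha$ is an integer combination of products $\prod\binom{n_{s,c}}{\beta_{s,c}}$ with $|\beta|<d$. The sum of such a product over $\mathcal X$ counts words together with $|\beta|$ marked positions that carry prescribed edges. For each choice of the positions, at most $(M+1)(d-1)+2M$ symbols are prescribed. Either the prescriptions conflict, or all the other symbols are free.

\step{(b) For $v\in\mathcal B$ we have $T(v)\ge q^nn^{-C}C^{-d}$.}
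The edge counts corresponding to $v$ are $n/q^{M+1}+O(\sqrt{nd})$, hence at least $n/(2q^{M+1})$. Fix a spanning tree directed towards the last vertex. At each vertex, order the outgoing edges with their multiplicities so that the tree edge, if there is one, comes last. Following these orders from the first vertex uses up all the edges, and distinct orders give distinct words \cite{BEST}. At a vertex $s$ with $n_s=\sum_cn_{s,c}$ exits, the number of orders is at least
\[
\frac1n\cdot\frac{n_s!}{\prod_cn_{s,c}!}\ge q^{n_s}n^{-C}C^{-d},
\]
because the frequencies $n_{s,c}/n_s$ have entropy $\log q-O(d/n)$. Multiplying over $s$ proves the claim.

\step{(c) If $\|v\|_\infty\le Cn$, the unit mass at $v$ has the same moments as a rational vector on $\mathcal B$ of $\ell^1$ norm at most $C^d(n/d)^t$.}
For $\deg Q<d$, Newton's formula with forward differences of step $g$ reads
\[
Q(v)=\sum_{|\alpha|\le2t}\binom{v/g}{\alpha}\,\Delta_g^\alpha Q(0).
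\]
Each difference uses only points of $\mathcal B$ and has $\ell^1$ norm $2^{|\alpha|}$. As $\|v\|_\infty/g+d\le C\sqrt{nd}$, the total norm is at most $\sum_{j\le2t}(C\sqrt{nd})^j/j!\le C^d(n/d)^t$.

\smallskip
Now, for $0\le y\le2^k$, start from the vector $y2^{-k}T$. Outside $\mathcal B$, replace each entry by its integer part, and move the fractional part into $\mathcal B$ by (c). Then visit the points $v\in\mathcal B$ with $|v|\ge d$ in order of decreasing $|v|$. At each one choose $\alpha\le v$ with $|\alpha|=d$. The unit-step backward difference of order $\alpha$ at $v$ is a vector with vanishing moments and $\ell^1$ norm $2^d$. It equals $1$ at $v$ and is otherwise supported on lower points of $\mathcal B$. Subtract it, multiplied by the fractional part of the entry at $v$. Call the result $S_y$.

The moments have not changed, and $S_y$ is integral except possibly at the points $v\in\mathcal B$ with $|v|<d$. The matrix with entries $\binom v\alpha$, for these $v$ and for $|\alpha|<d$, is unitriangular. By (a), those entries of $S_y$ are also integers, provided that $an-k\ge a(M+1)(d+1)$.

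The entries in $\mathcal B$ have moved by at most $n^CC^d(n/d)^t$. If
\[
an-k\ge t\log(n/t)+C(t+\log n)
\]
with $C$ large, then the divisibility condition holds, and by (b) the entry at each $v\in\mathcal B$ has moved by at most $2^{-k-1}T(v)$. Hence $S_y(v)$ is nondecreasing in $y$ on $\mathcal B$. It is also nondecreasing outside $\mathcal B$, where it equals $\lfloor y2^{-k}T(v)\rfloor$. Since $S_0=0$ and $S_{2^k}=T$, the differences $S_y-S_{y-1}$ give the required decomposition.

The function is evaluated as in Step 7 above. There are polynomially many types, so $T$ and the rank of a word within its type can be found by dynamic programming.
\end{proof}

When $t\to\infty$ and $t=o(n)$, the number of bits lost is therefore $(1+o(1))\,t\log(n/t)$, the same as for IID bits.

\section{Conclusions}

For IID bits of unknown bias, the largest output length at a given order is determined by the Hamming bound to within eight bits, and a polynomial-time function achieves this. At every fixed rate in $(0,1)$, restricting to linear correctors loses a constant fraction of the order, whichever code is chosen. For Markov sources of fixed memory the leading cost is the same when the order is unbounded and sublinear.

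Linear correctors keep two advantages. They are much cheaper in hardware, and their guarantees extend to independent bits with unequal biases \cite{GV}, for which we claim nothing about our construction. We have not tried to optimize the constant $8$. The bounds in statements 1 and 2 of Theorem~\ref{thm:tvd} agree asymptotically in the power of the bias but differ by a factor $2^{O(n)}$, so they do not determine the exact error exponent at a fixed bias.

\end{document}
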